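# Strong Criticality in Difference of Submodular Minimization: An Optimal DC Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

For minimizing a difference of submodular (DS) functions $F=G-H$, El Halabi, Orfanides and Hoheisel showed that the complete DC algorithm (CDCA) reaches an integral approximate strong critical point. Such a point is approximately optimal among its subsets and supersets. Their result assumes that an intractable concave subproblem is solved exactly at each iteration. We remove this assumption and strengthen the conclusion. For regularization $\rho$ and accuracy $\epsilon$, we deterministically find an integral $\epsilon$-strong critical point $\mathbb 1_X$ that also satisfies $F(X)\le F(Y)+\sqrt{\rho\epsilon|X\triangle Y|}$ for *every* set $Y$. For bounded $G,H$ and $\rho>0$, the method uses a number of submodular minimizations that does not grow with the size of the ground set. We prove that the exponent of its cost is optimal up to a constant factor, and that no implementation of CDCA with rounding can match it. We also obtain matching exponents for local minimality over Hamming balls and for strong local minimality.

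## 1. Introduction

This paper concerns the problem
$$\min_{X\subseteq V}F(X):=G(X)-H(X),\tag{1}$$
where $V=\{1,\dots,d\}$ and $G,H$ are normalized submodular functions given by evaluation oracles. Feature selection and discriminative structure learning both lead to problems of this form (Narasimhan & Bilmes, 2005; Iyer & Bilmes, 2012). Since (1) admits no efficient multiplicative approximation (Iyer & Bilmes, 2012), algorithms for it are judged by the kind of local optimality they guarantee and by its cost.

The procedures in those two papers return a set that cannot be improved by changing one element. El Halabi et al. (2023) obtained stronger guarantees by writing (1) as a difference of convex (DC) program with a regularization parameter $\rho\ge0$. They observed that the DC algorithm (DCA) can exclude improvements by $r$ changes if it tries $O(d^r)$ subgradients per iteration. Their strongest result is that CDCA reaches an integral $\epsilon$-strong critical point, and hence an approximate strong local minimum. It requires a global solution of a concave minimization problem at each iteration. They asked whether an approximate critical point of that subproblem would suffice.

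We determine the cost of these guarantees and give algorithms that attain it. Suppose that the values of $H$ and $G$ lie in intervals of lengths $\mu$ and $M$, where $0<\mu\le M$. Put
$$k=\min\Big\{d,\Big\lceil\frac{\mu^2}{\rho\epsilon}\Big\rceil\Big\},\qquad u=\min\Big\{\frac M\mu,\frac dk\Big\},\tag{2}$$
with $k=d$ if $\rho=0$. Our contributions are as follows.

- We introduce tree DCA (TDCA), whose only subproblems are submodular minimizations. With it we find, in deterministic time $(2u)^{O(k)}\mathrm{poly}(d)$, a set $\hat X$ such that $\mathbb 1_{\hat X}$ is $\epsilon$-strong critical and
$$F(\hat X)\le F(Y)+\sqrt{\rho\epsilon\,|\hat X\triangle Y|}\qquad\text{for all }Y\subseteq V.\tag{3}$$
The guarantee of CDCA covers only subsets and supersets of $\hat X$, with error at least $\sqrt{2\rho\epsilon d}$.
- We show that finding an integral $\epsilon$-strong critical point takes $(2u)^{\Omega(k)}$ evaluations, even with randomization. Every implementation of CDCA with rounding takes $(2d/k)^{\Omega(k)}$ evaluations.
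- For optimality under $r$ changes, we replace the $O(d^r)$ subgradients per iteration by $(O(\min\{d/r,M/\epsilon\}))^r$. The base of this power is optimal up to a constant factor.
- For small $\eta=\epsilon/\mu$, we show that $\epsilon$-strong local minima and $\epsilon$-global minima both cost $2^{(1-\Theta(\eta\log(1/\eta)))d}$ evaluations, up to polynomial factors. The lower bound answers the question above in the negative.

### 1.1 Additional related work

Orfanides et al. (2025) extended DCA for DS problems to general discrete domains, and reached an approximate local minimum with one subgradient per iteration. For continuous DC programs, Pang et al. (2017) try several linearizations per iteration to obtain strong critical limit points. Recent convergence results of this type are due to Le Thi et al. (2026), Feng & Yuan (2026) and Greenstein & Hallak (2026). Our concern is the finite cost of finding an *integral* point.

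Our decision tree is a fixed-order version of the decomposition of Gupta et al. (2011), in the form given by Feldman et al. (2013). The latter also showed that a random point is likely to reach a shallow leaf, and used this for learning. We need shallow leaves throughout a Hamming ball, and we find such a ball by the method of conditional expectations (Erdős & Selfridge, 1973). Our distance penalty is the device behind the variational principle of Ekeland (1974). The use of covering codes in exponential-time search follows Dantsin et al. (2002). Our hard instances build on the hidden-set rank functions of Goemans et al. (2009) and Svitkina & Fleischer (2011).

## 2. Preliminaries

**Notation.** We write $[i]=\{1,\dots,i\}$, $H(i\mid X)=H(X\cup i)-H(X)$, and $y(X)=\sum_{i\in X}y_i$ for $y\in\mathbb R^d$. The indicator vector of $X$ is $\mathbb 1_X$, and $\|\cdot\|$ is the Euclidean norm. Two sets are *comparable* if one contains the other. Logarithms are to base 2, and $\mathrm{Ent}$ is the binary entropy. With $\binom{L}{\le s}=\sum_{0\le j\le s}\binom Lj$, we use the standard bounds
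$$\binom{L}{\le s}\le\big(e\max\{1,L/s\}\big)^s\quad(s\ge1),\qquad \binom{d}{\le\theta d}\le2^{\mathrm{Ent}(\theta)d}\quad(\theta\le\tfrac12).\tag{4}$$
Running time counts evaluations and arithmetic operations.

**DS minimization.** A function $H$ is *normalized* if $H(\emptyset)=0$. It is *submodular* if $H(i\mid X)\ge H(i\mid Y)$ whenever $X\subseteq Y$ and $i\notin Y$. Submodular functions can be minimized exactly in deterministic time $\mathrm{poly}(d)$ (Schrijver, 2000).

Let $\operatorname{osc}H=\max H-\min H$. Throughout, we are given $0<\mu\le M$ with
$$\operatorname{osc}H\le\mu,\qquad\operatorname{osc}G\le M.\tag{5}$$
Thus $\operatorname{osc}F\le2M$. For non-decreasing functions the two oscillations are $H(V)$ and $G(V)$. In feature selection, for example, $H$ is an empirical entropy, so $\mu$ can be the logarithm of the sample size, whatever the number of features.

**Definition 2.1.** Consider the inequality $F(X)\le F(Y)+\epsilon$. The set $X$ is an *$(r,\epsilon)$-local minimum* if it holds whenever $|X\triangle Y|\le r$. It is an *$\epsilon$-strong local minimum* if it holds for all $Y$ comparable with $X$, and an *$\epsilon$-global minimum* if it holds for all $Y$.

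Let $B(H)=\{y: y(V)=H(V),\ y(S)\le H(S)\ \forall S\subseteq V\}$. The Lovász extension of $H$ is $h_L(x)=\max_{y\in B(H)}\langle x,y\rangle$, and that of $G$ is $g_L$. The *greedy vector* of an ordering of $V$ has entries $y_i=H(i\mid\text{elements preceding }i)$. We use the following facts (Bach, 2013).

**Proposition 2.2.** *Let $H$ be normalized and submodular.*

*a) A greedy vector $y$ lies in $B(H)$, and $y(S)=H(S)$ for each prefix $S$ of its ordering.*

*b) $\partial h_L(\mathbb 1_X)=\{y\in B(H):y(X)=H(X)\}$.*

*c) $h_L(z)=\int_0^1H(\{i:z_i>\alpha\})\,d\alpha$ for $z\in[0,1]^d$.*

**DC programming.** Problem (1) is equivalent to minimizing $g-h$, where
$$g=g_L+\delta_{[0,1]^d}+\tfrac\rho2\|\cdot\|^2,\qquad h=h_L+\tfrac\rho2\|\cdot\|^2,$$
and $\delta_{[0,1]^d}$ is $0$ on the cube and $+\infty$ elsewhere. Let $\partial_\epsilon g(x)$ be the set of $y$ with $g(z)\ge g(x)+\langle y,z-x\rangle-\epsilon$ for all $z$.

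**Definition 2.3.** A point $x\in[0,1]^d$ is *$\epsilon$-strong critical* if $\partial h(x)\subseteq\partial_\epsilon g(x)$. It is *integral* if $x=\mathbb 1_X$ for some $X\subseteq V$.

Since $\partial h(x)=\rho x+\partial h_L(x)$, strong criticality means that
$$g_L(z)-g_L(x)-\langle y,z-x\rangle+\tfrac\rho2\|z-x\|^2\ge-\epsilon\quad\text{for all }y\in\partial h_L(x),\ z\in[0,1]^d.\tag{6}$$

At an iterate $x$, CDCA chooses $y\in\partial h(x)$ minimizing the concave function $\langle y,x\rangle-g^*(y)$, where $g^*$ is the Fenchel conjugate. It then minimizes $g-\langle y,\cdot\rangle$. Its rounded form, CDCAR, sorts the entries of the result in decreasing order and moves to the best prefix, with the empty prefix allowed. The result we improve is the following.

**Proposition 2.4** (El Halabi et al., 2023, Theorem 4.3 and Corollary 4.4). *Run CDCAR with exact concave steps and $\epsilon_x$-accurate convex steps, until $F$ decreases by at most $\epsilon_0>0$. Let $\epsilon=\epsilon_0+\epsilon_x$. After $O(1+M/\epsilon_0)$ iterations it reaches an $\epsilon$-strong critical point $\mathbb 1_X$. The set $X$ is an $\epsilon'$-strong local minimum, where $\epsilon'=\sqrt{2\rho d\epsilon}$ if $\epsilon\le\rho d/2$, and $\epsilon'=\rho d/2+\epsilon$ otherwise.*

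## 3. DS Minimization via Tree DCA

We split $2^V$ into subcubes on which $H$ has small marginal gains, and use one linearization of $H$ per subcube. There can be many subcubes. A modular penalty therefore keeps the search in a Hamming ball that meets few of them.

**Decision tree.** Fix an integer $K\ge1$ and let $\tau=\mu/K$. A node at level $i$ is a pair $Q=(P,N)$ of disjoint subsets of $[i]$. We identify it with the subcube $\{Y:P\subseteq Y\subseteq V\setminus N\}$. The root is $(\emptyset,\emptyset)$ at level $0$, and the leaves are at level $d$. The children of a node $(P,N)$ at level $i-1$ are defined as follows.

1. If $H(i\mid P)>\tau$, they are $(P\cup i,N)$ and $(P,N\cup i)$, and the first is *marked*.
2. Otherwise, if $H(i\mid V\setminus(N\cup i))<-\tau$, they are the same two nodes, and the second is marked.
3. Otherwise, the only child is $(P,N)$, and it is unmarked.

The nodes of each level partition $2^V$. Elements outside $P\cup N$ are *free*. Let $m(Q)$ count the marked nodes on the path from the root to $Q$, including $Q$. Define
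$$\operatorname{fix}(Q)=|P|+|N|,\qquad\operatorname{dist}(X,Q)=|P\setminus X|+|N\cap X|,\qquad X_Q=(X\cup P)\setminus N.$$
For a leaf $Q$, let $y^{Q,X}$ be the greedy vector of an ordering that lists $P$, then $X_Q\setminus P$, then $V\setminus(X_Q\cup N)$, then $N$.

**Lemma 3.1.** *For every $X\subseteq V$ the following hold.*

*a) Every node satisfies $m(Q)\le2K-2$.*

*b) Let $Q$ be a leaf and $y=y^{Q,X}$. Then $0\le H(Y)-y(Y)\le2\mu$ for all $Y\subseteq V$, and $H(Y)-y(Y)\le2\tau|X\triangle Y|$ for all $Y\in Q$.*

*c) For any integer $L\ge0$ and any $r\in\mathbb N\cup\{\infty\}$, each level has at most $\binom{L}{\le\min\{r,2K-2\}}$ nodes with $\operatorname{fix}(Q)\le L$ and $\operatorname{dist}(X,Q)\le r$.*

*Proof sketch.* Each marked step uses more than $\tau$ of the oscillation of $H$, and free elements have marginal gains in $[-\tau,\tau]$. See Appendix A.1. ∎

Now let $R$ be a positive integer or $\infty$, and put $L=\min\{d,12K+6R\}$. Call $A\subseteq V$ an *anchor* if every node with $\operatorname{dist}(A,Q)\le R$ has $\operatorname{fix}(Q)\le L$. For $R=\infty$ every set is an anchor.

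**Lemma 3.2.** *Let $R<\infty$.*

*a) A uniformly random set is an anchor with probability at least $15/16$.*

*b) An anchor can be found deterministically in time $\binom{L}{\le2K}\mathrm{poly}(d)$.*

*c) If $H$ is non-decreasing, then $V$ is an anchor.*

*Proof sketch.* Give node $Q$ the weight $2^{\operatorname{fix}(Q)/3}4^{-m(Q)-\operatorname{dist}(A,Q)}$. For random $A$, the expected total weight of a level is at most one. See Appendix A.2. ∎

> **Algorithm 1: TDCA**
>
> **Input:** $K$, $R$, an anchor $A$, and a radius $r\in\{1,2,\dots\}\cup\{\infty\}$.
>
> Let $\lambda=2M/R$, $\Phi(X)=F(X)+\lambda|X\triangle A|$ and $X^0=A$. For $t=0,1,\dots$:
>
> 1. Generate the tree level by level, keeping only nodes with $\operatorname{dist}(A,Q)\le R$ and $\operatorname{dist}(X^t,Q)\le r$.
> 2. For each kept leaf $Q$, compute $S_Q\in\operatorname{argmin}_{S\subseteq V}\ G(S)-y^{Q,X^t}(S)+\lambda|S\triangle A|$.
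> 3. Let $X^{t+1}$ be a set $S_Q$ with the smallest value of $\Phi$.
> 4. If $\Phi(X^t)-\Phi(X^{t+1})\le\tau$, return $\hat X=X^t$.

**Computational complexity.** The function $|S\triangle A|$ is modular up to a constant, so step 2 consists of submodular minimizations. By Lemma 3.1-c, step 1 keeps at most
$$W=\binom{L}{\le\min\{r,2K\}}$$
nodes per level. An iteration thus takes at most $W$ submodular minimizations and $O(dW)$ further evaluations. For finite $R$, the number $W$ is bounded independently of $d$.

**Theoretical guarantees.** The number of iterations is also independent of $d$.

**Theorem 3.3.** *TDCA stops within $2K+1$ iterations, and $F(\hat X)\le F(A)$. For every $Y$ with $s:=|\hat X\triangle Y|\le r$,*
$$F(\hat X)\le F(Y)+3\mu\min\{1,s/K\}+2M\min\{1,s/R\}.\tag{7}$$

*Proof sketch.* The first iteration comes within $2\mu$ of $\min\Phi$. At termination, any such $Y$ that improves $\Phi$ lies in a kept leaf, where Lemma 3.1-b applies. See Appendix A.3. ∎

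The next proposition connects bounds of this form to strong criticality. Part b is a distance-dependent form of Corollary 4.4 of El Halabi et al. (2023). Part a goes in the opposite direction.

**Proposition 3.4.** *Let $X\subseteq V$.*

*a) Let $\rho>0$ and $v_1\ge\dots\ge v_d\ge0$. If $F(X)\le F(Y)+\sum_{j\le|X\triangle Y|}v_j$ for all $Y$, then $\mathbb 1_X$ is $(\|v\|^2/\rho)$-strong critical. Also, for any $\rho\ge0$, if $X$ is an $\epsilon$-global minimum then $\mathbb 1_X$ is $\epsilon$-strong critical.*

*b) If $\mathbb 1_X$ is $\epsilon$-strong critical and $Y$ is comparable with $X$, then $F(X)\le F(Y)+\epsilon/\alpha+\frac{\rho\alpha}2|X\triangle Y|$ for all $\alpha\in(0,1]$.*

The proof is in Appendix A.4. We can now state the main result.

**Theorem 3.5.** *Let $\rho\ge0$ and $\epsilon>0$, and let $k,u$ be as in (2).*

*a) In deterministic time $(2u)^{O(k)}\mathrm{poly}(d)$, one can find $\hat X$ such that $\mathbb 1_{\hat X}$ is $\epsilon$-strong critical and (3) holds.*

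*b) Given any $X^0\subseteq V$, one can also ensure $F(\hat X)\le F(X^0)$, in deterministic time $(2d/k)^{O(k)}\mathrm{poly}(d)$.*

*The implied constants and the degree of the polynomial are absolute.*

*Proof sketch.* If $k<d$, run TDCA with $r=\infty$ and $K=36k$. Take $R=\lceil16kM^2/\mu^2\rceil$ for a and $R=\infty$ for b, and apply Proposition 3.4-a. See Appendix A.5. ∎

The error $\epsilon'$ in Proposition 2.4 is at least $\sqrt{2\rho d\epsilon}$. So (3) makes $\hat X$ an $\epsilon'$-*global* minimum, and both conclusions of that proposition about the returned point follow.

Inequality (3) is not a consequence of strong criticality. Take $d=2$, $G=0$, $H(\{1\})=1$, $H(\{2\})=2$ and $H(V)=0$. Then $\partial h_L(1,0)=\{(1,-1)\}$, so $(1,0)$ satisfies (6) with zero error. Yet $\{1\}$ violates (3) whenever $2\rho\epsilon<1$.

A finite radius gives the second guarantee.

**Corollary 3.6.** *Let $1\le r\le d$ and $0<\epsilon\le M$. TDCA with a random start and restarts always returns an $(r,\epsilon)$-local minimum. It takes $O(1+r\mu/\epsilon)$ iterations in expectation, each with at most*
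$$\big(e\min\{d/r,\ 114M/\epsilon\}\big)^r$$
*submodular minimizations. If $H$ is non-decreasing, no randomness is needed.*

The proof is in Appendix A.6. For fixed $M/\epsilon$, radius $r=\Theta(\log d)$ is therefore reachable in polynomial time. Trying $O(d^r)$ subgradients is polynomial only for constant $r$.

**Effect of regularization.** A larger $\rho$ makes strong criticality weaker and lowers $k$. When $\rho\epsilon\le\mu^2/d$ we have $k=d$, and Theorem 3.5 saves nothing over exhaustive search. This range includes $\rho=0$ and every case with $\epsilon'\le\mu$. The tree still gives an exponential saving there.

**Theorem 3.7.** *Let $\eta=\epsilon/\mu\in(0,1]$. An $\epsilon$-global minimum can be found in deterministic time*
$$2^{(1-\eta\log(2/\eta)/160)\,d}\,\mathrm{poly}(d).$$
*It is an $\epsilon$-strong local minimum, and its indicator vector is $\epsilon$-strong critical for every $\rho\ge0$.*

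*Proof sketch.* Take $K=\lceil d/40\rceil$. Search the small leaves exhaustively. In each large leaf, take one DCA step from every point of a covering code. See Appendix A.7. ∎

## 4. Lower Bounds for DS Minimization

A *query* returns $G(X)$ and $H(X)$ for one set $X$. We consider randomized algorithms that make at most $q$ queries. They must succeed with probability at least $1/2$ on every pair of normalized, non-decreasing submodular functions satisfying (5).

**Theorem 4.1.** *Let $\rho\ge0$ and $\epsilon>0$. Let $k,u$ be as in (2), and $\ell_0=\lfloor k/2304\rfloor$.*

*a) If $\epsilon\le\mu/48$, finding an $\epsilon$-strong critical point $\mathbb 1_X$ requires $q+1\ge\frac12(2u)^{\ell_0/2}$.*

*b) If $\epsilon\le\mu/48$, finding one that also has $F(X)\le F(\emptyset)+\epsilon$ requires $q+1\ge\frac12(2d/k)^{\ell_0/2}$, even when $M=\mu$.*

*c) Let $M=\mu$, $1\le r\le d$ and $w=\lfloor\min\{d/r,M/(10\epsilon)\}\rfloor$. Finding an $(r,\epsilon)$-local minimum requires $q+1\ge\frac12(w/8)^r$.*

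*d) Let $d\ge2$ and $\eta=\epsilon/\mu\le1/20$. Finding an $\epsilon$-strong local minimum requires $q+1\ge2^{(1-\mathrm{Ent}(10\eta))d}/(2d+2)$, even when $M=\mu$.*

*Proof sketch.* We make $F$ increase with cardinality, except in a small well around a hidden random set. Every set outside the well is improved by a nearby comparable set, and queries outside the well give no information about its location. See Appendix B. ∎

Parts a and b match the two parts of Theorem 3.5 up to the constant in the exponent, once $k$ exceeds an absolute constant. Part c matches the power in Corollary 3.6 up to the constant in the base. Part d matches the saving in Theorem 3.7 up to a constant factor, since $\mathrm{Ent}(10\eta)=\Theta(\eta\log(1/\eta))$.

**Consequences for CDCA.** The rounding in CDCAR always considers $\emptyset$. Its stopping rule therefore ensures $F(X)\le F(\emptyset)+\epsilon$. By part b, CDCAR needs $(2d/k)^{\Omega(k)}$ queries in the worst case, from any starting point and with any implementation of its subproblems. For fixed $\mu,M,\rho>0$ and $\epsilon$, its cost is thus at least a polynomial in $d$ of degree $\Omega(\mu^2/(\rho\epsilon))$. The degree in Theorem 3.5-a is an absolute constant. Part b also shows that this gain is incompatible with guaranteed descent from an arbitrary starting set.

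Suppose next that the concave subproblem is solved only to approximate criticality, by the Frank–Wolfe method of El Halabi et al. (2023). For $M=\mu$, $\rho=0$ and tolerances $\mu/\mathrm{poly}(d)$, the resulting algorithm makes polynomially many queries, by their Corollary 4.1. By part d, it cannot guarantee even a $(\mu/20)$-strong local minimum. So Proposition 2.4 does not extend to approximate critical points of the subproblem.

## 5. Conclusion

Integral strong critical points of DS problems can be found with submodular minimization alone, together with a guarantee against every competing set. Up to polynomial factors in $d$, the cost is $(2u)^{\Theta(k)}$. The results are worst-case bounds with large constants, and we have not tested TDCA experimentally. The sharp constants in the exponents remain open, as does the complexity when $\operatorname{osc}G$ is much smaller than $\operatorname{osc}H$.

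## A. Proofs of Section 3

### A.1 Proof of Lemma 3.1

a) Let $Q=(P,N)$. Let $P^+\subseteq P$ and $N^+\subseteq N$ be the elements fixed at marked nodes, so that $m(Q)=|P^+|+|N^+|$. For $i\in P^+$, submodularity gives
$$H(i\mid P^+\cap[i-1])\ge H(i\mid P\cap[i-1])>\tau.$$
If $P^+\neq\emptyset$, summing yields $\tau|P^+|<H(P^+)-H(\emptyset)\le\mu$. Hence $|P^+|\le K-1$.

For $i\in N^+$, submodularity gives
$$H\big(i\mid V\setminus(N^+\cap[i])\big)\le H\big(i\mid V\setminus(N\cap[i])\big)<-\tau.$$
If $N^+\ne\emptyset$, summing yields $\tau|N^+|<H(V\setminus N^+)-H(V)\le\mu$. Hence $|N^+|\le K-1$.

b) Since $y\in B(H)$, we have $y(Y)\le H(Y)\le\mu$. Also,
$$y(Y)=H(V)-y(V\setminus Y)\ge H(V)-H(V\setminus Y)\ge-\mu.$$
This proves the first claim.

Let $i$ be free in the leaf $Q$, and let $S\in Q$ with $i\notin S$. Neither branching rule applied to $i$, and $P\cap[i-1]\subseteq S\subseteq V\setminus((N\cap[i-1])\cup i)$. By submodularity, $|H(i\mid S)|\le\tau$. In the ordering that defines $y$, the prefix preceding a free element belongs to $Q$. So $|y_i|\le\tau$ as well.

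Changing one free element within $Q$ therefore changes $H-y$ by at most $2\tau$. The set $X_Q$ is a prefix, so $H(X_Q)=y(X_Q)$. For $Y\in Q$ we obtain
$$H(Y)-y(Y)\le2\tau|X_Q\triangle Y|\le2\tau|X\triangle Y|.$$

c) Encode a node by one bit for each branching on its path, writing $1$ when the marked child is taken. Pad the string with zeros to length $L$. Two distinct nodes of the same level separate at some branching, so their strings differ. By a, each string has at most $2K-2$ ones.

Alternatively, write $1$ when the child that disagrees with $X$ is taken. This encoding is injective for the same reason, and each string has $\operatorname{dist}(X,Q)\le r$ ones. The claim is the smaller of the two resulting bounds. ∎

### A.2 Proof of Lemma 3.2

Define
$$\pi_A(Q)=2^{\operatorname{fix}(Q)/3}\,4^{-m(Q)-\operatorname{dist}(A,Q)}.$$
At level $i$ this depends only on $A\cap[i]$. The root has weight $1$.

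Fix $A\cap[i-1]$ and a node $Q$ at level $i-1$. If $Q$ has one child, that child has the same weight. If it has two, exactly one is marked, and each disagrees with $A$ on $i$ for exactly one of the choices $i\in A$ and $i\notin A$. Averaged over these two choices, the total weight of the children is
$$2^{1/3}\Big(1+\frac14\Big)\frac{1+\frac14}{2}\,\pi_A(Q)=2^{1/3}\,\frac{25}{32}\,\pi_A(Q)\le\pi_A(Q).\tag{8}$$
Moreover, Lemma 3.1-a gives the implication
$$\pi_A(Q)\le16,\ \ \operatorname{dist}(A,Q)\le R\quad\Longrightarrow\quad\operatorname{fix}(Q)\le12+6(2K-2)+6R=12K+6R.\tag{9}$$
Since $\operatorname{fix}(Q)\le d$ always holds, such nodes have $\operatorname{fix}(Q)\le L$.

a) By (8), the expected total weight of the leaves is at most $1$. By Markov's inequality, it is at most $16$ with probability at least $15/16$. In that event, consider any node within distance $R$ of $A$. Following $A$ from it leads to a leaf at the same distance, with at least as many fixed elements. Applying (9) to that leaf shows that $A$ is an anchor.

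b) Decide whether $i\in A$ for $i=1,\dots,d$ in turn. Maintain the list of all nodes of the current level within distance $R$ of $A$. Distances do not decrease along a path, so each node on the next list is a child of a listed node.

By (8), one of the two choices for $i$ keeps the total weight of these children at most $1$. Make that choice, and discard the children at distance greater than $R$. By (9), all listed nodes have $\operatorname{fix}(Q)\le L$, so the final set is an anchor. By Lemma 3.1-c, each list has at most $\binom L{\le2K}$ nodes.

c) If $H$ is non-decreasing, rule 2 never applies. At each branching, one child is marked and the other disagrees with $V$. Hence $\operatorname{fix}(Q)=m(Q)+\operatorname{dist}(V,Q)$. This is at most $2K+R$ when $\operatorname{dist}(V,Q)\le R$. ∎

### A.3 Proof of Theorem 3.3

Distances do not decrease along a path. So step 1 keeps exactly the leaves that satisfy both distance constraints.

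If $\Phi(Y)\le\Phi(A)$, then $\lambda|Y\triangle A|\le F(A)-F(Y)\le2M$. Thus
$$\Phi(Y)\le\Phi(A)\quad\Longrightarrow\quad|Y\triangle A|\le R,\tag{10}$$
which is trivial for $R=\infty$. Each iteration starts from a set with $\Phi(X^t)\le\Phi(A)$. By (10), the leaf containing $X^t$ is kept, so step 3 is well defined. We also get $F(\hat X)\le\Phi(\hat X)\le\Phi(A)=F(A)$.

Let $Q$ be a kept leaf, let $y=y^{Q,X^t}$, and let $Y\subseteq V$. Using $y(S_Q)\le H(S_Q)$ and then the optimality of $S_Q$,
$$\Phi(X^{t+1})\le\Phi(S_Q)\le G(S_Q)-y(S_Q)+\lambda|S_Q\triangle A|\le\Phi(Y)+H(Y)-y(Y).\tag{11}$$
By Lemma 3.1-b, $\Phi(X^1)\le\min\Phi+2\mu$. If none of the iterations $t=0,\dots,2K$ stopped, we would have $\Phi(X^{2K+1})<\Phi(X^1)-2K\tau\le\min\Phi$. This is impossible, which proves the iteration bound.

Now let $1\le s=|\hat X\triangle Y|\le r$; the case $s=0$ is trivial. We claim that
$$\Phi(\hat X)\le\Phi(Y)+3\mu\min\{1,s/K\}.\tag{12}$$
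This is clear if $\Phi(Y)>\Phi(A)$. Otherwise, by (10), the leaf containing $Y$ was kept in the last iteration. The stopping rule, (11) and Lemma 3.1-b then give
$$\Phi(\hat X)\le\tau+\Phi(Y)+2\mu\min\{1,s/K\}.$$
Since $\tau\le\mu\min\{1,s/K\}$, inequality (12) follows.

Finally, $|Y\triangle A|-|\hat X\triangle A|\le s$. So (12) gives $F(\hat X)\le F(Y)+3\mu\min\{1,s/K\}+2Ms/R$, which is (7) for $s\le R$. For $s>R$, (7) follows from $\operatorname{osc}F\le2M$. ∎

This proof does not use the anchor property of $A$. That property is needed only to bound the work per iteration.

### A.4 Proof of Proposition 3.4

a) Let $x=\mathbb 1_X$, $y\in\partial h_L(x)$ and $z\in[0,1]^d$. Put $S_\alpha=\{i:z_i>\alpha\}$. By Proposition 2.2-b,c,
$$g_L(z)-g_L(x)-\langle y,z-x\rangle=\int_0^1\big(G(S_\alpha)-y(S_\alpha)\big)d\alpha-F(X)\ge\int_0^1\big(F(S_\alpha)-F(X)\big)d\alpha.\tag{13}$$
If $X$ is an $\epsilon$-global minimum, this gives (6) at once.

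For the first claim, let $\omega(s)=\sum_{j\le s}v_j$. Since $v$ is non-increasing, $\omega$ is subadditive. Hence
$$F(S_\alpha)-F(X)\ge-\omega(|S_\alpha\setminus X|)-\omega(|X\setminus S_\alpha|).$$
Let $b^+$ and $b^-$ be the positive and negative parts of $z-x$. For almost every $\alpha\in(0,1)$,
$$|S_\alpha\setminus X|=|\{i:b_i^+>\alpha\}|,\qquad|X\setminus S_\alpha|=|\{i:b_i^->1-\alpha\}|.$$
For any $b\in[0,1]^d$ with sorted entries $b_{(1)}\ge\dots\ge b_{(d)}$,
$$\int_0^1\omega(|\{i:b_i>\alpha\}|)\,d\alpha=\sum_jv_jb_{(j)}\le\frac{\|v\|^2}{2\rho}+\frac\rho2\|b\|^2.$$
Apply this to $b^+$ and $b^-$, whose squared norms sum to $\|z-x\|^2$. The right side of (13) is then at least $-\|v\|^2/\rho-\frac\rho2\|z-x\|^2$. This is (6) with error $\|v\|^2/\rho$.

b) Choose an ordering that has both $X$ and $Y$ as prefixes, and let $y$ be its greedy vector. Then $y\in\partial h_L(\mathbb 1_X)$ and $y(Y)=H(Y)$. Put $z=(1-\alpha)\mathbb 1_X+\alpha\mathbb 1_Y$. By convexity, $g_L(z)\le(1-\alpha)G(X)+\alpha G(Y)$. So (6) implies
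$$\alpha\big(F(Y)-F(X)\big)+\tfrac{\rho\alpha^2}2|X\triangle Y|\ge-\epsilon.$$
Dividing by $\alpha$ gives the claim. ∎

### A.5 Proof of Theorem 3.5

If $k=d$, find a global minimizer by exhaustive search, in time $2^k\mathrm{poly}(d)$. It has all the required properties, by Proposition 3.4-a.

Suppose $k<d$. Then $\rho>0$ and $k\ge\mu^2/(\rho\epsilon)$. Take $K=36k$ and $r=\infty$. For a, take $R=\lceil16kM^2/\mu^2\rceil$ and the anchor from Lemma 3.2-b. For b, take $R=\infty$ and $A=X^0$.

By Theorem 3.3, $F(\hat X)\le F(A)$, and the hypothesis of Proposition 3.4-a holds with
$$v_j=\frac{3\mu}K\,\mathbf 1[j\le K]+\frac{2M}R\,\mathbf 1[j\le R].$$
By the triangle inequality,
$$\|v\|\le\frac{3\mu}{\sqrt K}+\frac{2M}{\sqrt R}\le\frac\mu{\sqrt k}\le\sqrt{\rho\epsilon}.$$
Hence $\mathbb 1_{\hat X}$ is $\epsilon$-strong critical. By Cauchy–Schwarz, $\sum_{j\le s}v_j\le\sqrt{\rho\epsilon s}$, which gives (3).

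There are at most $72k+1=O(d)$ iterations, and $W=\binom L{\le72k}$. In case a, we have $R\le17kM^2/\mu^2$, so $L\le\min\{d,534kM^2/\mu^2\}$. Since $u\ge1$, this gives $L/(72k)\le8u^2$. By (4),
$$W\le(8eu^2)^{72k}\le(2u)^{360k}.$$
Finding the anchor takes time $W\,\mathrm{poly}(d)$ as well. In case b, we have $L=d$ and $W\le(ed/k)^{72k}$. ∎

### A.6 Proof of Corollary 3.6

Take $K=\lceil6r\mu/\epsilon\rceil$ and $R=\lceil4rM/\epsilon\rceil$. The error in (7) is then at most $\epsilon$ for $s\le r$. Since $K\le7rM/\epsilon$ and $R\le5rM/\epsilon$, we have $L\le\min\{d,114rM/\epsilon\}$. By (4), $W\le(e\min\{d/r,114M/\epsilon\})^r$.

Run TDCA from a uniformly random $A$. If step 1 ever keeps a node with $\operatorname{fix}(Q)>L$, restart with a fresh $A$. Until that happens, Lemma 3.1-c bounds the number of kept nodes per level by $W$. As noted after its proof, Theorem 3.3 holds for any $A$. So each run has at most $2K+1$ iterations, and a completed run returns an $(r,\epsilon)$-local minimum.

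By Lemma 3.2-a, the expected number of runs is at most $16/15$. If $H$ is non-decreasing, take $A=V$ and use Lemma 3.2-c. ∎

### A.7 Proof of Theorem 3.7

We use the binary Hamming code of length $2^j-1$. It is an explicit linear code containing a $2^{-j}$ fraction of all words, and every word is within distance one of it. Put
$$K=\lceil d/40\rceil,\qquad b=\lfloor\eta d/80\rfloor,\qquad j=\lfloor\log(40/\eta)\rfloor.$$
Then $2\tau b\le\epsilon$ and $b(2^j-1)\le d/2$. Since $2K-2\le d/20$, Lemma 3.1-c and (4) show that each level of the full tree has at most $2^{\mathrm{Ent}(1/20)d}\le2^{0.3d}$ nodes. Generate the full tree, and collect candidate sets as follows.

For each leaf with fewer than $d/2$ free elements, take all its sets. This gives at most $2^{0.8d}$ candidates.

For each other leaf $Q$, choose $b$ disjoint blocks of $2^j-1$ free elements. Let $C_Q$ consist of the sets in $Q$ whose restriction to every block is a Hamming codeword. Then $C_Q$ contains a $2^{-jb}$ fraction of the sets in $Q$, and every set in $Q$ is within distance $b$ of $C_Q$. For each $X\in C_Q$, take a minimizer of $G-y^{Q,X}$ over $2^V$ as a candidate. The leaves partition $2^V$, so this requires at most $2^{d-jb}$ submodular minimizations.

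Return the candidate with the smallest value of $F$. Let $X^*$ minimize $F$. If its leaf is of the first kind, then $X^*$ is a candidate. Otherwise, let $Q$ be its leaf and choose $X\in C_Q$ with $|X\triangle X^*|\le b$. Let $y=y^{Q,X}$ and let $S$ be the corresponding candidate. Lemma 3.1-b gives
$$F(S)\le G(S)-y(S)\le G(X^*)-y(X^*)\le F(X^*)+2\tau b\le F(X^*)+\epsilon.$$

It remains to bound the time. Let $\beta=\eta\log(2/\eta)/160$. Since $\beta<0.2$, the term $2^{0.8d}$ is at most $2^{(1-\beta)d}$. If $b\ge1$, then $b\ge\eta d/160$ and $j\ge\log(2/\eta)$, so $jb\ge\beta d$. If $b=0$, then $\eta d<80$ and $\beta d=O(\log(2d))$, so $2^d\le2^{(1-\beta)d}\mathrm{poly}(d)$.

The last sentence of the theorem follows from Definition 2.1 and Proposition 3.4-a. ∎

## B. Proofs of Section 4

### B.1 A family of hard instances

Fix integers $\ell\ge1$ and $2\ell\le n\le d$, reals $\gamma>0$ and $\theta\in(0,1/2]$, and $a\in\{0,1\}$. Let $Z\subseteq[n]$ have size $\ell$. For $X\subseteq[n]$, define
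$$F_0(X)=\gamma\min\{|X|,1\}+a\gamma\frac{|X|}\ell,\qquad H(X)=\frac{3\gamma}{\theta\ell}\min\{\ell,|X|\},$$
$$G_Z(X)=F_0(X)+\frac{3\gamma}{\theta\ell}\min\Big\{\ell,\ |X\setminus Z|+\min\{|X\cap Z|,(1-\theta)\ell\}\Big\}.$$
Extend these functions to $2^V$ by evaluating them at $X\cap[n]$, and put $F_Z=G_Z-H$.

Sums and truncations of non-decreasing submodular functions are non-decreasing and submodular. So $G_Z$ and $H$ have both properties. They are normalized, and
$$\operatorname{osc}H=3\gamma/\theta,\qquad\operatorname{osc}G_Z\le\gamma(1+an/\ell+3/\theta).\tag{14}$$
Say that $X$ *reveals* $Z$ if $|Z\setminus X|<\theta\ell$ and $|(X\cap[n])\setminus Z|<\theta\ell$.

**Lemma B.1.** *Suppose that $X$ does not reveal $Z$.*

*a) $G_Z(X)=F_0(X)+H(X)$, which does not depend on $Z$.*

*b) If $a=1$ or $F_Z(X)<\gamma$, there is a set $Y$ comparable with $X$ such that $|X\triangle Y|\le\ell$ and $F_Z(Y)\le F_Z(X)-\gamma$.*

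*Proof.* a) We may assume $X\subseteq[n]$. If $|X\cap Z|\le(1-\theta)\ell$, the outer minimum in $G_Z$ equals $\min\{\ell,|X|\}$. Otherwise $|X\setminus Z|\ge\theta\ell$, since $X$ does not reveal $Z$. Then the outer minimum and $\min\{\ell,|X|\}$ both equal $\ell$.

b) By a, $F_Z(X)=F_0(X)$. Also, $F_Z\le F_0$ everywhere, and $F_Z(Z)=(1+a-3)\gamma\le-\gamma$.

If $X\cap[n]=\emptyset$, take $Y=X\cup Z$. This covers the case $F_Z(X)<\gamma$, so we may now assume $a=1$.

If $1\le|X\cap[n]|\le\ell$, take $Y=X\setminus[n]$. Then $F_Z(Y)=0$ and $F_Z(X)\ge\gamma$.

If $|X\cap[n]|>\ell$, obtain $Y$ by deleting $\ell$ elements of $X\cap[n]$. Then $F_Z(Y)\le F_0(Y)=F_0(X)-\gamma$. ∎

**Lemma B.2.** *Let $Z$ be uniform among the $\ell$-subsets of $[n]$. An algorithm making at most $q$ queries outputs a set that reveals $Z$ with probability at most $(q+1)p$, where*
$$p=\min\Big\{2^\ell(2\ell/n)^{(1-\theta)\ell},\ \binom n{\le2\theta\ell}\Big/\binom n\ell\Big\}.$$

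*Proof.* We first show that a fixed $X\subseteq[n]$ reveals $Z$ with probability at most $p$. Revealing implies $|X\triangle Z|<2\theta\ell$, which gives the second bound.

Revealing also implies $|X|<2\ell$ and $|X\cap Z|\ge j$, where $j$ is the least integer greater than $(1-\theta)\ell$. Assume $|X|<2\ell$, and draw the elements of $Z$ one at a time without replacement. Any given $j$ draws all lie in $X$ with probability at most $(2\ell/n)^j$. A union bound over the at most $2^\ell$ choices of draws gives the first bound.

Now fix the random bits of the algorithm. Run it for at most $q$ queries with the answers $F_0+H$ and $H$. Its queries and its output, if any, form a list of at most $q+1$ sets that does not depend on $Z$. If none of them reveals $Z$, then by Lemma B.1-a the run on $(G_Z,H)$ is identical, and its output does not reveal $Z$. A union bound over the list, averaged over the random bits, finishes the proof. ∎

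### B.2 Proof of Theorem 4.1

In each part we choose the parameters so that (5) holds and every correct output reveals $Z$. Lemma B.2 then gives $q+1\ge1/(2p)$.

a) The claim is trivial if $\ell_0=0$. Otherwise take
$$\ell=\ell_0,\qquad\gamma=\mu/24,\qquad\theta=1/2,\qquad a=1,\qquad n=\ell\lceil16u\rceil.$$
Then $2\ell\le n\le17u\ell\le17d\ell/k\le d$. By (14), $\operatorname{osc}H=6\gamma\le\mu$ and $\operatorname{osc}G_Z\le\gamma(7+17u)\le\mu u\le M$.

Suppose that $\mathbb 1_X$ is $\epsilon$-strong critical and $X$ does not reveal $Z$. Apply Proposition 3.4-b to the set $Y$ from Lemma B.1-b, with $\alpha=2\epsilon/\gamma\le1$. This gives $\gamma\le\gamma/2+\rho\epsilon\ell/\gamma$, that is,
$$\rho\epsilon\ell\ge\mu^2/1152.$$
This is false for $\rho=0$. For $\rho>0$, the inequalities $2\le k\le\lceil\mu^2/(\rho\epsilon)\rceil$ imply $k<2\mu^2/(\rho\epsilon)$. Hence $\rho\epsilon\ell<\mu^2/1152$, again a contradiction.

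So every correct output reveals $Z$. Finally, $p\le(8\ell/n)^{\ell/2}\le(2u)^{-\ell/2}$.

b) Use the same $\ell,\gamma,\theta$, with $a=0$ and $n=d$. Both oscillations are at most $7\gamma\le\mu$. A correct output has $F_Z(X)\le\epsilon<\gamma$, so the argument in a shows that it reveals $Z$. Here $p\le(8\ell/d)^{\ell/2}\le(2d/k)^{-\ell/2}$.

c) The claim is trivial if $w<2$. Otherwise take
$$\ell=r,\qquad n=wr,\qquad\gamma=2\epsilon,\qquad\theta=1/w,\qquad a=1.$$
By (14), both oscillations are at most $2\epsilon(1+4w)\le10\epsilon w\le M=\mu$. Since $\gamma>\epsilon$, Lemma B.1-b shows that every $(r,\epsilon)$-local minimum reveals $Z$. Using $(w/2)^{1/w}\le2$,
$$p\le2^r(2/w)^r(w/2)^{r/w}\le(8/w)^r.$$

d) Take
$$\ell=\lfloor d/2\rfloor,\qquad n=d,\qquad\gamma=2\epsilon,\qquad\theta=10\eta,\qquad a=1.$$
Since $n/\ell\le3$ and $\theta\le1/2$, both oscillations are at most $\gamma(4+3/\theta)\le5\gamma/\theta=\mu$. By Lemma B.1-b, every $\epsilon$-strong local minimum reveals $Z$. Finally, $2\theta\ell\le\theta d$ and $\binom d\ell\ge2^d/(d+1)$. So (4) gives
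$$p\le(d+1)\,2^{-(1-\mathrm{Ent}(10\eta))d}.\qquad∎$$
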